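# Gradient Dominance for Control via Convex Parameterization: A Proof by Exact Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Fazel showed that a nonconvex control cost satisfies a Łojasiewicz inequality whenever it has a convex parameterization through $K=LP^{-1}$. We give a simpler proof of their theorem. For a fixed controller $K$, the constraint $L=KP$ is linear, so penalizing it preserves convexity. The fact that a local minimum of a convex function is global then gives one inequality, from which all three cases of the theorem follow. The change of variables is never differentiated, one descent direction serves all cases, and the constants are at least as good as the original ones.

## 1 Introduction

This paper gives a short proof of the main theorem of Sun and Fazel [1, Thm. 1]. That theorem explains why many control costs, though nonconvex in the controller, have no suboptimal stationary points.

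The standard example is the linear quadratic regulator (LQR). For the system $\dot x=Ax+Bu$ with a random initial state and feedback $u=Kx$, the cost is
$$\mathcal L(K)=\mathbf E\int_0^\infty \left(x^\top Qx+u^\top Ru\right)\mathrm dt,\qquad Q,R\succ0 .$$

**Policy gradient method.** Gradient descent on $\mathcal L$ finds the optimal controller in both discrete and continuous time [2, 3]. The analysis rests on a Łojasiewicz inequality $\|\nabla\mathcal L(K)\|_F\gtrsim(\mathcal L(K)-\mathcal L(K^*))^\alpha$, called gradient dominance when $\alpha=1/2$.

**Convex parameterization.** Many design problems become convex after the substitution $K=LP^{-1}$ [4]. The paper [3] used this to analyze gradient descent for LQR. The paper [1] isolated assumptions under which any such convex form gives a Łojasiewicz inequality; see also the survey [5]. Its proof picks a direction in the convex problem and carries it to controller space by the derivative of $(L,P)\mapsto LP^{-1}$.

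**Recent works on hidden convexity.** The papers [6, 7] develop more general liftings, with smooth changes of variables, that cover dynamic controllers. The paper [8] studies Łojasiewicz exponents under partial minimization.

The shortest related proofs we know are [9, Thm. 10] and [10, Prop. 2]. The first gets $\alpha=1$ for $\mathcal H_\infty$ control by differentiating the image of a segment, as in [1]. The second gets both exponents from a subdifferential chain rule and an inverse function theorem. It needs an invertible $C^1$ change of variables, which [1] does not assume. Lipschitz bounds on the change of variables replace differentiability in the algorithmic analyses of [10, §4] and [11].

**Exact penalties and slopes.** Our tools are classical. A linear bound on how fast an optimal value can fall under perturbation of a constraint corresponds to an exact penalty for that constraint; see Burke [12]. The slope of a function comes from De Giorgi, Marino and Tosques [13], and its use for global estimates on convex functions is developed in [14]. The proof below does not invoke any result from these works.

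**Motivation:** The conclusion of the theorem does not mention the derivative of the change of variables. We ask whether the proof can do without it too.

**Contributions:** We show that it can, by applying an exact penalty to the linear constraint $L=KP$. This proves every case of [1, Thm. 1], including constrained controllers, non-injective parameterizations and the explicit constants. The same proof covers general changes of variables, even nondifferentiable ones.

**Outline:** Sec. 2 recalls the LQR example. Sec. 3 states the theorem and Sec. 4 its version for general maps. Sec. 5 explains the idea and compares it with earlier proofs. Appendix A has the complete proofs, and Appendix B compares the constants.

## 2 Review of the convex parameterization of LQR

Let $\Sigma=\mathbf E(x(0)x(0)^\top)\succ0$. The convex form of LQR is
$$\min_{L,P,Z}\ \mathbf{Tr}(QP)+\mathbf{Tr}(RZ)$$
$$\text{s.t. } AP+PA^\top+BL+L^\top B^\top+\Sigma=0,\quad P\succ0,\quad \begin{bmatrix}Z&L\\L^\top&P\end{bmatrix}\succeq0 .$$
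Every feasible point gives a stabilizing controller $LP^{-1}$. Conversely, fix a stabilizing $K$ and add the constraint $L=KP$. Then $P$ is the closed-loop Gramian, the best $Z$ is $KPK^\top$, and the optimal value is $\mathcal L(K)$.

So the cost of one controller is the value of the convex problem with one extra *linear* constraint. This is the structure that the proof uses.

## 3 Main result

Write $w=(L,P,Z)$ and $\|w\|^2=\|L\|_F^2+\|P\|_F^2+\|Z\|_F^2$. The block $Z$ may be absent. Consider the two problems
$$\min_{K\in\mathcal S_K}\mathcal L(K)\qquad\text{and}\qquad\min_{w\in\mathcal S}f(w).$$

**Assumption 1.** *The set $\mathcal S$ is convex. The function $f$ is convex on $\mathcal S$ and differentiable on an open set containing $\mathcal S$.*

**Assumption 2.** *For every $(L,P,Z)\in\mathcal S$, the matrix $P$ is invertible and $LP^{-1}\in\mathcal S_K$. For every $K\in\mathcal S_K$,*
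$$\mathcal L(K)=\min\{f(L,P,Z):\ (L,P,Z)\in\mathcal S,\ LP^{-1}=K\}.\tag{1}$$

These are the assumptions of [1], except that $f$ need not be bounded. The bijective setting of [1, Assumption 3] is a special case.

We call a minimizer in (1) a *lift* of $K$. Let $K^*$ minimize $\mathcal L$. By (1), $f$ attains its minimum on $\mathcal S$, and this minimum equals $\mathcal L(K^*)$. Let $w^*=(L^*,P^*,Z^*)$ be any minimizer.

The *descent cone* of a set $X$ at $y\in X$ is its tangent cone: the set of limits of $(y_j-y)/t_j$ with $y_j\in X$ and $t_j\to0^+$. At an interior point it is the whole space. For convex $X$ it is closed and convex, and it contains $X-y$.

As in [1], the statement presupposes a derivative of $\mathcal L$ at $K$, and $\nabla\mathcal L(K)[V]$ denotes the derivative in direction $V$. All we use is that, for $K_j\in\mathcal S_K$ and $t_j\to0^+$,
$$\frac{K_j-K}{t_j}\to V\quad\Longrightarrow\quad\frac{\mathcal L(K_j)-\mathcal L(K)}{t_j}\to\nabla\mathcal L(K)[V]\in\mathbb R.\tag{2}$$
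This holds if $\mathcal L$ is differentiable at $K$. It also holds if $\mathcal L$ is Lipschitz near $K$ and has one-sided directional derivatives at $K$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $K\in\mathcal S_K$ satisfy (2) and $\delta:=\mathcal L(K)-\mathcal L(K^*)>0$. Let $w=(L,P,Z)$ be a lift of $K$, and set*
$$C_1=\frac{\sigma_{\min}(P)}{\|L^*-KP^*\|_F},\qquad C_2=\frac{\sigma_{\min}(P)}{\sqrt{1+\sigma_{\max}^2(K)}} .$$
*Then the descent cone of $\mathcal S_K$ at $K$ contains a direction $V$, with $\|V\|_F=1$, that has the following properties.*

1. $\nabla\mathcal L(K)[V]\le-C_1\delta$.

2. $\nabla\mathcal L(K)[V]\le-C_2(\mu\delta)^{1/2}$ *for every $\mu>0$ such that either*

   (a) *$f$ is $\mu$-strongly convex on $\mathcal S$, or*

   (b) *the projection $d$ of $-\nabla f(w)$ onto the descent cone of $\mathcal S$ at $w$ satisfies $\|d\|^2\ge\mu\,(f(w)-f(w^*))$.*

**Remark 1.** Like the explicit constants in [1, App. A], $C_1$ and $C_2$ depend on the lift. They are never smaller than those constants (Appendix B), so any lower bound for the latter on a sublevel set applies here too.

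**Remark 2.** The statement makes two conventions of [1] explicit.

- *The controller is suboptimal*, as it is in the proof in [1]. At an interior optimum of a differentiable cost, the gradient vanishes and the inequalities are trivial. At a boundary optimum a suitable unit vector need not exist, as $\mathcal L(K)=K$ on $[0,1]$ shows.
- *The descent cone consists of tangent directions.* The term is not defined in [1], but the direction constructed there is the tangent to a curve in $\mathcal S_K$. One cannot ask for a feasible segment. If $\mathcal S$ consists of $L=(t,t)$ and $P=\operatorname{diag}(1,1+t)$ for $t\in[0,1]$, then $\mathcal S_K$ is an arc of a hyperbola.

## 4 A more general change of variables

Now let $\mathcal S$ lie in any Euclidean space, and replace $LP^{-1}$ in Assumption 2 by a map $\Phi:\mathcal S\to\mathcal S_K$. Keep the other hypotheses on $f$, $K$, $w$ and $w^*$.

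**Theorem 2.** *Suppose that, for some $c>0$,*
$$\|\Phi(w')-K\|_F\le(c+o(1))\,\|w'-w\|\quad\text{as } w'\to w \text{ in }\mathcal S .$$
*Then the conclusions of Theorem 1 hold with $C_1=1/(c\|w^*-w\|)$ and $C_2=1/c$.*

If $\Phi$ is differentiable, $c$ can be any positive upper bound on the operator norm of its derivative at $w$. Part 1 then gives the operator norm bound in [1, Remark 4]. For completeness, Appendix A also records the directional form [1, Thm. 2].

## 5 Proof idea

Fix $K$, and let $s$ be the steepest rate at which $\mathcal L$ falls from $K$. For a differentiable cost at an interior point, $s=\|\nabla\mathcal L(K)\|_F$.

The lift $w$ minimizes $f(w')$ subject to $L'=KP'$. Drop this constraint and charge $\rho\|L'-KP'\|_F/\sigma_{\min}(P)$ for violating it, where $\rho>s$. Near $w$ a violation does not pay, because the controller moves too little to recover the charge. The penalized problem is convex, so a violation does not pay anywhere. But moving to $w^*$ saves $\delta$, so $s$ cannot be small.

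The comparison $\mathcal L(L'P'^{-1})\le f(w')$, with equality at $w$, is the content of Assumption 2, and we share it with [1]. The following steps of the earlier proofs disappear.

- **Differentiating the change of variables.** The proofs in [1, 9] differentiate the map, exchange the image of a segment for its tangent line, and compare derivatives in the two spaces. The proof in [10] uses a nonsmooth chain rule. Here the two problems are linked only by function values and a norm bound. Theorem 2 confirms that no derivative of the map is hidden in the argument.
- **Constructing a direction for each case.** In [1], a transported direction is normalized and estimated in each case, and case 2(b) uses a different direction from the others. Here $V$ is always a direction of steepest descent, chosen without reference to the convex problem.
- **Keeping a chosen ray feasible.** The comparison in [1] needs $w+td\in\mathcal S$ for small $t$. In case 2(b) this can fail: in the example $\min\{y:y\ge x^2\}$ of [1, Remark 1], the projected gradient at a suboptimal boundary point is tangent to the parabola. That route therefore needs a further approximation argument. The penalty inequality holds on all of $\mathcal S$, so tangent directions need no separate treatment.

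## References

[1] Y. Sun and M. Fazel, "Analysis of policy gradient descent for control: Global optimality via convex parameterization," preprint, January 2022.

[2] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," arXiv:1801.05039, 2018.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Global exponential convergence of gradient methods over the nonconvex landscape of the linear quadratic regulator," in *IEEE Conference on Decision and Control*, 2019, pp. 7474–7479.

[4] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[5] B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Başar, "Towards a theoretical foundation of policy optimization for learning control policies," arXiv:2210.04810, 2022.

[6] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search over dynamic filters for output estimation," arXiv:2202.11659, 2022.

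[7] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," arXiv:2406.04001, 2024.

[8] P. Yu, G. Li, and T. K. Pong, "Kurdyka–Łojasiewicz exponent via inf-projection," arXiv:1902.03635, 2019.

[9] A. Soleymani and P. Jaillet, "Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search," arXiv:2609.06197, 2026.

[10] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[11] X. Wang and Y. Tang, "Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $H_\infty$ policy optimization," arXiv:2608.23178, 2026.

[12] J. V. Burke, "Calmness and exact penalization," *SIAM Journal on Control and Optimization*, vol. 29, no. 2, pp. 493–497, 1991.

[13] E. De Giorgi, A. Marino, and M. Tosques, "Problemi di evoluzione in spazi metrici e curve di massima pendenza," *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.*, vol. 68, pp. 180–187, 1980.

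[14] D. Azé and J.-N. Corvellec, "Characterizations of error bounds for lower semicontinuous functions on metric spaces," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 10, pp. 409–425, 2004.

## A Proofs of the theorems

*Proof of Theorem 1.* Define the slope
$$s=\limsup_{K'\to K,\ K'\in\mathcal S_K\setminus\{K\}}\frac{\max\{\mathcal L(K)-\mathcal L(K'),\,0\}}{\|K'-K\|_F},$$
with $s=0$ if $K$ is isolated. If $s>0$, take a sequence $K_j$ that realizes the upper limit and for which the unit vectors $(K_j-K)/\|K_j-K\|_F$ converge. Their limit $V$ lies in the descent cone, and (2) gives $\nabla\mathcal L(K)[V]=-s$. In particular $s$ is finite, and it suffices to bound $s$ from below.

**The penalty.** For $w'=(L',P',Z')\in\mathcal S$, put $K'=L'P'^{-1}$ and
$$h(w')=\|L'-KP'\|_F/\sigma_{\min}(P).$$
The function $h$ is convex and $h(w)=0$. Since $K'-K=(L'-KP')P'^{-1}$ and $\sigma_{\min}$ is continuous,
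$$\|K'-K\|_F\le(1+o(1))\,h(w')\to0\quad\text{as }w'\to w.\tag{3}$$
Fix $\rho>s$. For all $w'\in\mathcal S$ near $w$,
$$f(w)-f(w')\le\mathcal L(K)-\mathcal L(K')\le\rho\,h(w').$$
The first inequality is (1), and the second follows from (3) and the definition of $s$. So $w$ is a local minimizer on $\mathcal S$ of the convex function $f+\rho h$, and hence a global one. Letting $\rho\downarrow s$ gives
$$\boxed{\,f(w)-f(w')\le s\,h(w')\quad\text{for all }w'\in\mathcal S.\,}\tag{4}$$

**Part 1.** At $w'=w^*$, (4) reads $0<\delta\le s\,h(w^*)$. Hence $C_1=1/h(w^*)$ is well defined, and $s\ge C_1\delta>0$.

**Part 2.** Since $L'-KP'=(L'-L)-K(P'-P)$, the Cauchy–Schwarz inequality gives $h(w')\le\|w'-w\|/C_2$. Put $m=s/C_2$; we must show that $m^2\ge\mu\delta$. By (4), $f(w)-f(w')\le m\|w'-w\|$ on $\mathcal S$. Taking difference quotients gives
$$-\nabla f(w)[d]\le m\|d\|\quad\text{for all $d$ in the descent cone of $\mathcal S$ at $w$}.\tag{5}$$

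(a) Take $d=w^*-w$. Strong convexity and (5) give
$$\delta\le-\nabla f(w)[d]-\frac\mu2\|d\|^2\le m\|d\|-\frac\mu2\|d\|^2\le\frac{m^2}{2\mu}.$$

(b) Take for $d$ the projection. As $t=1$ minimizes $\|\nabla f(w)+td\|^2$ over $t\ge0$, we have $\|d\|^2=-\nabla f(w)[d]$. By (5), $\|d\|\le m$, so $\mu\delta\le\|d\|^2\le m^2$. $\square$

*Proof of Theorem 2.* Put $K'=\Phi(w')$ and $h(w')=c\|w'-w\|$. Then $h$ is convex, $h(w)=0$, and (3) is the hypothesis. Also $h(w^*)=1/C_1$ and $h(w')=\|w'-w\|/C_2$. The proof above uses no other property of $h$. $\square$

**Remark 3.** The directional form [1, Thm. 2] assumes an expansion $\Phi(w_t)=K+t\,\Delta K+o(t)$, where $w_t=w+t(w^*-w)$, and concludes that $\nabla\mathcal L(K)[\Delta K]\le-\delta$. To obtain it, divide
$$\mathcal L(\Phi(w_t))-\mathcal L(K)\le f(w_t)-f(w)\le-t\delta$$
by $t$ and apply (2). This is the segment argument of [1], and it is not used above.

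## B Comparison of the constants

Write $\sigma=\sigma_{\min}(P)$. The constants in [1, App. A] are
$$\tilde C_1=\Big(2\max\big\{\sigma^{-1}\|L-L^*\|_F,\ \sigma^{-2}\sigma_{\max}(L)\|P-P^*\|_F\big\}\Big)^{-1},$$
$$\tilde C_2=\Big(2\max\big\{\sigma^{-1},\ \sigma^{-2}\sigma_{\max}(L)\big\}\Big)^{-1}.$$
We have $\sigma_{\max}(K)\le\sigma_{\max}(L)/\sigma$ and $L^*-KP^*=(L^*-L)-K(P^*-P)$. Therefore
$$\frac1{C_1}\le\frac{\|L-L^*\|_F}{\sigma}+\frac{\sigma_{\max}(L)\|P-P^*\|_F}{\sigma^2}\le\frac1{\tilde C_1},$$
$$\frac1{C_2}\le\sqrt2\,\max\Big\{\frac1\sigma,\ \frac{\sigma_{\max}(L)}{\sigma^2}\Big\}=\frac1{\sqrt2\,\tilde C_2}.$$
So $C_1\ge\tilde C_1$ and $C_2\ge\sqrt2\,\tilde C_2$, and Theorem 1 implies [1, Thm. 1] with its explicit constants.

In case 2(a) the proof gives $m^2\ge2\mu\delta$, twice what is required. The theorem therefore also holds under the weaker normalization of strong convexity in [1, App. B.1], where the Hessian is bounded below by $\mu/2$.
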